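# Additive Networks of Chen-Fliess Series: Sharp Growth Constants from Relative Degree

Claude

*Autonomous unpublished manuscript*

**Abstract.** The known geometric growth constant for an additive network of $m$ locally convergent Chen-Fliess series is of order $m$. This paper determines how far the relative degree of the nodes can lower it. For weights bounded by one and nodes with relative degree $r$, growth constants $K,M$ and zero natural response, the best possible constant is asymptotic to $\frac{r}{r+1}M(r!Km)^{1/r}/\ln m$. Sharp asymptotics are also found for every finite order of vanishing of the natural response. For any given nonnegative weights, the worst case is determined within an absolute factor.

A logarithmic law is then proved for individual networks, with no positivity assumption. Here the nodes have zero natural response and common relative degree $r$, each contains a word $x_0^{r-1}x_1^n$ with $n\ge2$, and the weighting matrix is invertible and satisfies a controllability condition. If the weights are multiplied by a gain $g\to\infty$, the growth constant is asymptotic to $r(g\rho)^{1/r}/\ln g$ outside a set of gains of finite logarithmic measure, where $\rho$ is an explicit spectral radius.

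## I. Introduction

A network of nonlinear systems can be modeled without state space coordinates by assigning a Chen-Fliess series [4] to each node. Gray and Ebrahimi-Fard [8] showed that additive interconnections of such nodes again have generating series. Gray, Duffaut Espinosa and Ebrahimi-Fard [6] proved that these series converge locally. If the $m$ nodes have growth constants $K,M$ and the weights lie in $[0,1]$, then every number larger than

$$M_{\inf}=\frac{M}{1-mK\ln(1+1/(mK))}\sim 2KMm$$

is a geometric growth constant for the network. The same constant had been found for unity feedback by Thitsa and Gray [15], and related convergence results appear in [5], [16]. Separately, [6] gives conditions under which the network inherits relative degree from its nodes. None of these convergence bounds makes use of relative degree, and $M_{\inf}$ cannot be lowered without further information about the nodes.

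The first aim of this paper is to find the best bound when that information consists of the relative degree $r$ and the order $p$ to which the natural response vanishes. The optimal constant has order $m^{1/(p+1)}$ if $p<r$ and order $m^{1/r}/\ln m$ if $p\ge r$. Its leading coefficient is computed in every case (Theorem 3). The main tool is a two-sided estimate, valid for all topologies with nonnegative weights, in terms of the step response of a linear network (Theorem 2). For strongly coupled nodes with zero natural response, it expresses the worst case through the relative degrees accumulated along paths and loops (Theorem 4).

The second aim is a lower bound for a given network. Worst case bounds are attained by series with positive coefficients, so one might expect polynomial nodes or stabilizing feedback to do much better. Theorem 6 shows that they do not escape the logarithmic law. It covers nodes with zero natural response and a common relative degree, under a nondegeneracy condition and outside a small set of gains. The leading term depends only on $r$, the weights and one linear coefficient of each node.

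Several ideas are borrowed. Maximal series and escape times are used as in [6], [15], except that the natural response, which may vanish here, is replaced by step responses. Majorizing around the linear part is standard for Volterra series [3], [10]. The scale $g^{1/r}$ is familiar from the root locus, and extremal cycle means are known to govern Perron roots [1]. Lemma 5 is in the spirit of Rellich's theorem on entire solutions of differential equations [14], and it uses Bohr's covering theorem [2] as Pólya did in [12].

Section II collects notation and tools. Section III treats the worst case, and Section IV treats individual networks. Section V concludes.

## II. Preliminaries

Let $X=\{x_0,x_1\}$. A word $\eta\in X^*$ has length $|\eta|$ and contains $|\eta|_k$ copies of $x_k$. A series is written $c=\sum_\eta\langle c,\eta\rangle\eta$, and $\sqcup\!\sqcup$ is the shuffle product. For ordinary power series, $[t^N]$ extracts a coefficient and $\preceq$ is the coefficientwise order. The operator $I$ is integration from $0$. The notation $a\sim b$ means $a/b\to1$, and $a\asymp b$ means that $a/b$ stays between positive constants.

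### A. Chen-Fliess series

Put $E_\emptyset[u]=1$, $E_{x_0\eta}[u]=IE_\eta[u]$ and $E_{x_1\eta}[u]=I(uE_\eta[u])$. The Chen-Fliess series of $c$ is $F_c[u]=\sum_\eta\langle c,\eta\rangle E_\eta[u]$. One calls $c$ *locally convergent* with *growth constants* $K,M>0$ if

$$|\langle c,\eta\rangle|\le KM^{|\eta|}|\eta|!,\qquad \eta\in X^*.$$

The infimum of the admissible $M$ is

$$\Gamma(c)=\limsup_{n\to\infty}\max_{|\eta|=n}\left(\frac{|\langle c,\eta\rangle|}{n!}\right)^{1/n}.$$

The radius of convergence in the sense of [5], [15] is $1/(2\Gamma(c))$. Note that $\Gamma(x_0c)=\Gamma(c)$.

The majorant $\hat c(t)=\sum_\eta|\langle c,\eta\rangle|t^{|\eta|}/|\eta|!$ satisfies

$$\widehat{x_kc}=I\hat c,\qquad \widehat{c\sqcup\!\sqcup d}\preceq\hat c\,\hat d. \tag{1}$$

If $\hat c(T)<\infty$, then $\Gamma(c)\le1/T$.

### B. Additive networks

An *additive network* consists of nodes $y_l=F_{c_l}[u_l]$, $l=1,\dots,m$, with $u_l=v_l+\sum_kW_{lk}y_k$. Let $d_{li}$ be the generating series of $v_i\mapsto y_l$ when the other external inputs vanish.

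Fix $i$, write $d_l=d_{li}$, and let $S_l(\eta)$ be the generating series of $v_i\mapsto E_\eta[u_l]$. Since $F_cF_d=F_{c\sqcup\!\sqcup d}$,

$$\begin{aligned}
S_l(\emptyset)&=1,\qquad S_l(x_0\eta)=x_0S_l(\eta),\\
S_l(x_1\eta)&=\delta_{li}x_1S_l(\eta)+x_0\big((Wd)_l\sqcup\!\sqcup S_l(\eta)\big),\\
d_l&=\sum_\eta\langle c_l,\eta\rangle S_l(\eta).
\end{aligned}\tag{2}$$

These equations determine all coefficients by induction on word length. The same induction gives two facts.

- *Comparison.* Each $\langle d_l,\eta\rangle$ is a polynomial with nonnegative coefficients in the weights and the node coefficients. Replacing these by upper bounds for their moduli therefore gives an upper bound for $|\langle d_l,\eta\rangle|$.
- *Scaling.* Multiplying every $\langle c_l,\eta\rangle$ by $M^{|\eta|}$ multiplies every $\langle d_l,\eta\rangle$ by $M^{|\eta|}$.

By scaling, **$M=1$ is assumed in all proofs.**

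### C. Relative degree and type

A series $c$ has *relative degree* $r$ if $\langle c,x_0^{r-1}x_1\rangle\ne0$ and every word in its support that contains $x_1$ begins with $x_0^{r-1}$ [7].

**Definition 1.** A series has *type* $(r,p)$, $0\le p\le\infty$, if it has relative degree $r$ and $\langle c,x_0^n\rangle=0$ for all $n<p$. It is *at rest* if $p=\infty$.

Thus $p=0$ places no restriction on the natural response $F_c[0]$, and $p=1$ means that $c$ is proper. A state space system started at an equilibrium with zero output is at rest. Terms involving $t^p$ are omitted when $p=\infty$.

The *maximal series* of type $(r,p)$ has coefficient $K|\eta|!$ on the words $x_0^n$ with $n\ge p$ and on the words $x_0^{r-1}\xi$ with $|\xi|_1\ge1$. Its other coefficients vanish. If $U=Iu$, then $\sum_{|\xi|=n}E_\xi[u]=(t+U)^n/n!$. Hence

$$\sum_{|\xi|_1\ge1}(|\xi|+r-1)!\,E_\xi[u]=\Phi_r(t,U):=\frac{(r-1)!}{(1-t-U)^r}-\frac{(r-1)!}{(1-t)^r}. \tag{3}$$

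The series $\Psi_r=\Phi_r-r!\,U$ has nonnegative coefficients, is divisible by $U$, and has no linear term. By the mean value theorem,

$$\Phi_r(t,U)\le r!\,U(1-t-U)^{-r-1}\qquad(t,U\ge0,\ t+U<1). \tag{4}$$

### D. Tools from function theory

The first tool is a form of Bohr's covering theorem [2].

**Lemma 1.** *There is an absolute constant $\alpha>0$ with the following property. If $h$ is holomorphic on $|z|<R$, $h(0)=0$ and $h(w)\neq0$, then the image of $h$ contains a circle centered at $0$ of radius at least $(1-|w|/R)^\alpha|h(w)|$.*

*Proof:* Take $R=1$, and suppose that $h$ omits a point on every such circle of radius at least $\varrho>0$. Given $z$, choose omitted values $\zeta_1,\zeta_2$ with $|\zeta_1|=\varrho+|h(z)|$ and $|\zeta_2|=2|\zeta_1|$. The function $(h-\zeta_1)/(\zeta_2-\zeta_1)$ omits $0$ and $1$ and has modulus at most $2$ at $z$. Landau's theorem bounds its derivative there by an absolute constant times $(1-|z|)^{-1}$. Thus $(1-|z|)|h'(z)|\le\alpha(\varrho+|h(z)|)$. Radial integration gives $\varrho+|h(w)|\le\varrho(1-|w|)^{-\alpha}$, which fails for $\varrho=(1-|w|)^\alpha|h(w)|$. ∎

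The second tool combines the Brelot-Cartan theorem [13, Theorem 3.4.3] with the Hadamard representation of subharmonic functions [9, Chapter 4]. The mass bound comes from Jensen's formula.

**Theorem 1.** *Let $h_n$ be subharmonic on $\mathbb C$ or identically $-\infty$, with $h_n(z)\le C+\beta\ln^+|z|$. Suppose $h=\limsup h_n\not\equiv-\infty$. Then there are a constant $C'$ and a positive measure $\sigma$ of mass at most $\beta$ such that*

$$h(z)\le C'+\int\ln\frac{|z-\zeta|}{1+|\zeta|}\,d\sigma(\zeta)$$

*everywhere. Equality holds outside a polar set, and in particular almost everywhere on the real line.*

## III. Additive Networks of Chen-Fliess Series: Worst Case Growth

In this section the growth constants, the types $(r_l,p_l)$ and the weights are prescribed, while the nodes are otherwise arbitrary.

**Definition 2.** Let $W$ have nonnegative entries. The *worst case growth constant* $\Gamma_i^*$ is the supremum of $\max_j\Gamma(d_{ji})$ over all nodes of the prescribed types with growth constants $K,M$.

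By comparison, the supremum is attained by maximal series. Apply the constant input $v_i=a\in[0,1]$ to this maximal network. By (3), the Taylor series of $y_l$ and $U_l=Iu_l$ satisfy

$$y_l=\frac{Kt^{p_l}}{1-t}+KI^{r_l-1}\Phi_{r_l}(t,U_l),\qquad U_l=\delta_{li}at+\sum_kW_{lk}Iy_k. \tag{5}$$

Write (5) as $U=\mathcal T_aU$, and let $T(a)$ be the least radius of convergence of the $y_l$.

**Lemma 2.** *With $M=1$, the following hold.*

*(i) $\dfrac1{(1+a)T(a)}\le\Gamma_i^*\le\dfrac1{T(1)}$.*

*(ii) $U_l(t)<1$ for $0\le t<T(a)$.*

*(iii) If continuous functions $\bar U_l\ge0$ satisfy $t+\bar U_l<1$ and $\mathcal T_1\bar U\le\bar U$ on $[0,T]$, then $T(1)\ge T$.*

*Proof:* One has $n![t^n]y_l=\sum_{|\eta|=n}\langle d_l,\eta\rangle a^{|\eta|_1}$, and all terms are nonnegative. This sum is at most $(1+a)^n\max_{|\eta|=n}\langle d_l,\eta\rangle$. For $a=1$ it is at least that maximum. This proves (i).

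For (ii), observe that $\sum_{n\ge1}U_l^n\preceq\Phi_{r_l}(t,U_l)\preceq y_l^{(r_l-1)}/K$.

For (iii), the iterates $\mathcal T_1^n0$ increase coefficientwise to $U$, since each application of $\mathcal T_1$ fixes one more coefficient. By induction their sums are bounded by $\bar U$ on $[0,T]$. Hence $T+U_l(T)<1$, and $y_l(T)<\infty$. ∎

Now keep only the two leading terms of each node. The corresponding linear equations are

$$L_l=\delta_{li}t+K\sum_kW_{lk}\left(\frac{t^{p_k+1}}{p_k+1}+r_k!\,I^{r_k}L_k\right). \tag{6}$$

Define

$$\ell_N=\max_l\big([t^N]L_l\big)^{1/N},\qquad\Lambda_i=\max_{N\ge1}\ell_N.$$

The last maximum exists because each $L_l$ is entire. Also $\Lambda_i\ge\ell_1\ge1$.

**Theorem 2.** *For all $m,K,M$, all types and all nonnegative $W$,*

$$\tfrac12M\Lambda_i\le\Gamma_i^*\le12M\Lambda_i.$$

*Moreover, $\Gamma_i^*\sim M\Lambda_i$ along any sequence of such data for which $\ell_N/\Lambda_i\to0$ for every fixed $N$.*

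*Proof:* Let $0<a\le1$. Since $\Phi_r\succeq r!\,U$, induction on the degree in (5) and (6) gives $U_l\succeq aL_l$. By Lemma 2(ii), $a(\ell_Nt)^N<1$ for $t<T(a)$. Lemma 2(i) then yields

$$\Gamma_i^*\ge\frac{a^{1/N}}{1+a}\,\ell_N,\qquad N\ge1. \tag{7}$$

Taking $a=1$ gives the lower bound.

Next let $\beta,x\in(0,1)$, $\theta=(1-\beta)^{-2}$ and $T=x/(\theta\Lambda_i)$. Suppose that

$$T+\sum_{N\ge1}(x\ell_N/\Lambda_i)^N\le\beta. \tag{8}$$

Then $\bar U_l(t)=L_l(\theta t)$ satisfies $t+\bar U_l\le\beta$ on $[0,T]$, and

$$\bar U_l=\delta_{li}\theta t+K\sum_kW_{lk}\left(\theta^{p_k+1}\frac{t^{p_k+1}}{p_k+1}+\theta^{r_k}r_k!\,I^{r_k}\bar U_k\right).$$

Here $\theta^{p_k+1}\ge(1-\beta)^{-1}$ and $\theta^{r_k}\ge(1-\beta)^{-r_k-1}$. So (4) gives $\mathcal T_1\bar U\le\bar U$, and Lemma 2 gives $\Gamma_i^*\le\theta\Lambda_i/x$. For $\beta=1/3$ and $x=3/16$, the left side of (8) is at most $1/12+3/13<1/3$, and $\theta/x=12$.

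Finally, suppose $\ell_N/\Lambda_i\to0$ for each $N$. Then $\Lambda_i\to\infty$, and the left side of (8) tends to zero by dominated convergence. Hence $\limsup\Gamma_i^*/\Lambda_i\le\theta/x$ for all $\beta,x$. The index maximizing $\ell_N$ tends to infinity, so (7) gives $\liminf\Gamma_i^*/\Lambda_i\ge1/(1+a)$. Let $\beta,a\to0$ and $x\to1$. ∎

The logarithms below come from the following computation.

**Lemma 3.** *Fix $C,q>0$ and an infinite arithmetic progression $\mathcal P$ of positive integers. As $\lambda\to\infty$,*

$$\max_{N\in\mathcal P}\left(\frac{C\lambda^{N-q}}{N!}\right)^{1/N}\sim\frac{\lambda}{q\ln\lambda},$$

*while each individual term is $o(\lambda/\ln\lambda)$.*

*Proof:* The second claim is clear, so any finite set of indices can be discarded. By Stirling's formula, the $N$-th term is $e\lambda^{1-q/N}/N$ times a factor that is independent of $\lambda$ and tends to one as $N\to\infty$. Over real $N>0$, the maximum of $e\lambda^{1-q/N}/N$ is $\lambda/(q\ln\lambda)$, attained at $N=q\ln\lambda$. A bounded change in this $N$ alters the value by a factor $1+o(1)$. ∎

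The next theorem gives the sharp replacement for $M_{\inf}$. Let $\tau_r$ be the time at which the solution of

$$Z^{(r)}=(r-1)!\,(1-Z)^{-r},\qquad Z(0)=\dots=Z^{(r-1)}(0)=0,$$

reaches $1$. Direct integration gives $\tau_1=1/2$ and $\tau_2=\pi/\sqrt8$.

**Theorem 3.** *Fix $K,M,r,p$. Let $\Gamma^*(m)$ be the supremum of $\max_{i,j}\Gamma(d_{ji})$ over all $m$ node networks with $|W_{lk}|\le1$ whose nodes have type $(r,p)$ and growth constants $K,M$. As $m\to\infty$,*

$$\frac{\Gamma^*(m)}M\sim\begin{cases}
\left(\dfrac{Km}{p+1}\right)^{1/(p+1)},&p<r-1,\\[3mm]
\dfrac{(Km)^{1/r}}{\tau_r},&p=r-1,\\[3mm]
\dfrac{r}{\min(p+1-r,\;r+1)}\cdot\dfrac{(r!Km)^{1/r}}{\ln m},&r\le p\le\infty.
\end{cases}$$

*Proof:* By comparison, all weights may be taken equal to one.

Suppose first that $p\ge r$, and put $\lambda=(r!Km)^{1/r}$. Then $L_l=\delta_{li}t+Y$, where

$$Y=\frac{Kmt^{p+1}}{p+1}+\frac{Kt^{r+1}}{r+1}+\lambda^rI^rY.$$

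Iteration gives

$$Y=\frac{p!}{r!}\sum_{N\in p+1+r\mathbb N_0}\lambda^{N-(p+1-r)}\frac{t^N}{N!}+Kr!\sum_{N\in r+1+r\mathbb N_0}\lambda^{N-(r+1)}\frac{t^N}{N!},$$

where the first sum is absent if $p=\infty$. Each coefficient lies between the larger of its two contributions and twice that amount. By Lemma 3, $\Lambda_i\sim\lambda/(q\ln\lambda)$ with $q=\min(p+1-r,r+1)$, and $\ell_N/\Lambda_i\to0$ for fixed $N$. Theorem 2 and $\ln\lambda\sim(\ln m)/r$ give the claim.

Now let $p<r$, $\kappa=(Km)^{1/(p+1)}$ and $s=\kappa t$. Write $U_l=\delta_{li}at+Z$. With $I$ now denoting integration in $s$, equation (5) becomes

$$Z=I\frac{s^p}{1-s/\kappa}+\kappa^{p+1-r}I^r\left[\frac{m-1}m\Phi_r\Big(\frac s\kappa,Z\Big)+\frac1m\Phi_r\Big(\frac s\kappa,Z+\frac{as}\kappa\Big)\right]. \tag{9}$$

Its limit as $m\to\infty$ is

$$Z_0=\frac{s^{p+1}}{p+1}+\delta_{p,r-1}I^r\Phi_r(0,Z_0).$$

The function $Z_0$ reaches $1$ at $\tau=(p+1)^{1/(p+1)}$ if $p<r-1$, and at $\tau=\tau_r$ if $p=r-1$. Since $Z\succeq Z_0$, Lemma 2(ii) gives $\kappa T(0)\le\tau$.

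Conversely, fix $s_1<\tau$ and take $a=1$. Equation (9) is equivalent to an initial value problem depending continuously on $1/\kappa$ and $1/m$. For large $m$, its solution therefore exists on $[0,s_1]$, is nonnegative, and satisfies $2s/\kappa+Z<1$ there. Lemma 2(iii) gives $\kappa T(1)\ge s_1$. By Lemma 2(i), $\Gamma^*(m)\sim\kappa/\tau$. ∎

**Example 1.** For $K=M=1$, the asymptotic values of $\Gamma^*(m)$ are as follows.

| | $p=0$ | $p=1$ | $p=2$ | $p=\infty$ |
|---|---|---|---|---|
| $r=1$ | $2m$ | $m/\ln m$ | $m/(2\ln m)$ | $m/(2\ln m)$ |
| $r=2$ | $m$ | $\sqrt{8m}/\pi$ | $\sqrt{8m}/\ln m$ | $\sqrt{8m}/(3\ln m)$ |

The upper left entry recovers $M_{\inf}$. When $p=0$, every relative degree $r\ge2$ gains exactly a factor of two. Any larger gain requires a condition on the natural response.

Consider next a fixed topology with weights $gW$ and $g\to\infty$. Absorbing $g$ into $K$ shows that the bound in [6] has order $g$.

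There is an edge $k\to l$ when $W_{lk}\ne0$. For a walk $\gamma=(l_0,\dots,l_n)$, put $|\gamma|=n$ and $r(\gamma)=r_{l_0}+\dots+r_{l_{n-1}}$. A *forward path* repeats no node. A *loop* is a closed walk of positive length with no other repetition. Define

$$\mu=\min\frac{r(\gamma)}{|\gamma|},\qquad\nu=\min\frac{1+r(\gamma)}{|\gamma|}.$$

The first minimum is over loops reachable from $i$, and the second is over forward paths of positive length starting at $i$. An empty minimum is $\infty$.

**Theorem 4.** *Fix $K,M$, the relative degrees, and a nonnegative $W$ in which node $i$ has an outgoing edge. If all nodes are at rest, then for the weights $gW$, as $g\to\infty$,*

$$\Gamma_i^*\asymp\begin{cases}g^{1/\nu},&\nu\le\mu,\\ g^{1/\mu}/\ln g,&\mu<\nu.\end{cases}$$

*Proof:* Put $N(\gamma)=1+r(\gamma)$. Iterating (6) expresses $N![t^N]L_l$ as a sum over the walks from $i$ to $l$ with $N(\gamma)=N$. There are at most $(m+1)^N$ of these. Each contributes $g^{|\gamma|}$ times a factor between $C^{-N}$ and $C^N$, where $C$ is independent of $g$. By Theorem 2,

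$$\Gamma_i^*\asymp\sup_\gamma\frac{g^{|\gamma|/N(\gamma)}}{N(\gamma)},$$

the supremum being over walks starting at $i$. Every such walk decomposes into loops and a forward path $\gamma_0$ from $i$, possibly of length zero.

If $\nu\le\mu$, this gives $N(\gamma)\ge\nu|\gamma|$. Equality holds for some forward path, and the first claim follows.

If $\mu<\nu$, then

$$N(\gamma)-\mu|\gamma|\ge q:=\min_{\gamma_0}\big(N(\gamma_0)-\mu|\gamma_0|\big)>0.$$

With $\lambda=g^{1/\mu}$, the supremum is at most $\sup_N\lambda^{1-q/N}/N=O(\lambda/\ln\lambda)$. For the reverse bound, follow a fixed path to a loop attaining $\mu$ and traverse that loop repeatedly. Then $N(\gamma)-\mu|\gamma|$ is a positive constant, while $N(\gamma)$ runs through an arithmetic progression. Lemma 3 applies. ∎

**Example 2.** Take a ring of two nodes at rest with $r_1=1$ and $r_2=4$, so that $\mu=5/2$. For input node 1, $\nu=2$ and $\Gamma_1^*\asymp g^{1/2}$. For input node 2, $\nu=5$ and $\Gamma_2^*\asymp g^{2/5}/\ln g$. The exponent can thus depend on the input node even in a strongly connected network.

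## IV. Additive Networks of Chen-Fliess Series: Growth of an Individual Network

In this section the nodes are fixed locally convergent series, all at rest and of relative degree $r$. The matrix $W$ is real and fixed, and the weights are $gW$. Coefficients and weights may have either sign. Define

$$f_l(U)=\sum_{n\ge1}\langle c_l,x_0^{r-1}x_1^n\rangle\frac{U^n}{n!},\qquad A=W\operatorname{diag}\big(f_1'(0),\dots,f_m'(0)\big).$$

Each $f_l$ is holomorphic near $0$, and $f_l'(0)\ne0$. The spectral radius $\rho$ of $A$ is assumed positive. Put

$$\lambda=(g\rho)^{1/r},\qquad\Gamma(g)=\max_{i,j}\Gamma(d_{ji}).$$

In the proofs $W$ is rescaled so that $\rho=1$. The standard basis vectors are denoted by $e_i$, and $f=(f_1,\dots,f_m)$ acts componentwise.

The upper bound needs no further hypothesis.

**Theorem 5.** *As $g\to\infty$, $\Gamma(g)\le(1+o(1))\lambda/\ln\lambda$.*

*Proof:* Fix $i$, and let $\mathsf U_l=S_l(x_1)$ and $P=\sum_l\hat{\mathsf U}_l$. By (1) and (2), $\widehat{S_l(x_1\xi)}\preceq I(P'\widehat{S_l(\xi)})$. Hence $\widehat{S_l(\xi)}\preceq E_\xi[P']$ for all $\xi$. By (3),

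$$d_l=x_0^{r-1}\big(f_l'(0)\mathsf U_l+\mathsf R_l\big),\qquad\hat{\mathsf R}_l\preceq K\Psi_r(t,P). \tag{10}$$

Therefore $\mathsf U=x_1e_i+gx_0^r(A\mathsf U+W\mathsf R)$, that is,

$$\mathsf U=\sum_{n\ge0}g^nA^nx_0^{rn}\big(x_1e_i+gx_0^rW\mathsf R\big).$$

Fix $\varepsilon>0$. Since $\|A^n\|=O((1+\varepsilon)^{rn})$, there is a $C$ independent of $g$ such that

$$P\preceq\mathcal SP:=C\sum_{n\ge0}\big((1+\varepsilon)\lambda\big)^{rn}I^{rn}\big(t+\lambda^rI^r\Psi_r(t,P)\big).$$

The map $\mathcal S$ is monotone, and each coefficient of $\mathcal SP$ depends only on lower coefficients of $P$. Thus $P\preceq\lim_n\mathcal S^n0$.

Let $\zeta=(1+2\varepsilon)\lambda$ and $C_1=C\sum_n((1+\varepsilon)/(1+2\varepsilon))^{rn}$. Choose $\delta\in(0,1/2)$ so that $\Psi_r(t,U)\le U/(2C_1)$ for $0\le t,U\le\delta$. Set

$$\bar P(t)=\frac{2C_1e^{\zeta t}}\zeta,\qquad T=\frac1\zeta\ln\frac{\delta\zeta}{2C_1}.$$

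For large $g$, both $t$ and $\bar P$ are at most $\delta$ on $[0,T]$. From $t\le e^{\zeta t}/\zeta$ and $I^ne^{\zeta t}\le\zeta^{-n}e^{\zeta t}$ it follows that $\mathcal S\bar P\le\bar P$ there. As in Lemma 2(iii), $P(T)\le\delta$. By (10), $\hat d_l(T)<\infty$. Hence $\Gamma(g)\le1/T\sim(1+2\varepsilon)\lambda/\ln\lambda$. ∎

**Definition 3.** The network is *nondegenerate* if no $f_l$ is linear, $W$ is invertible, and the pair $(A,e_i)$ is controllable for every $i$.

For a single loop with $W\neq0$, this only requires that the node contain a word $x_0^{r-1}x_1^n$ with $n\ge2$.

Without positivity, a lower bound must rule out cancellation among the terms of (2). The first step is to compare with the *principal parts*

$$c_l^0=\sum_{n\ge1}\langle c_l,x_0^{r-1}x_1^n\rangle x_0^{r-1}x_1^n.$$

Let $\Gamma_0(g)$ be the growth constant of the network with these nodes. Write $d_{ji}=x_0^{r-1}b_{ji}$, and define $b_{ji}^0$ in the same way for the principal parts.

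**Lemma 4.** *The principal parts satisfy*

$$\langle b_{ji}^0,\eta\rangle=g^{|\eta|_0/r}\,\langle b_{ji}^0,\eta\rangle\big|_{g=1}. \tag{11}$$

*Furthermore, $\Gamma(g)\ge e^{-\Delta(g)}\Gamma_0(g)$ for almost every $g>0$, where $\Delta\ge0$ and*

$$\int_0^\infty\Delta(g)\frac{dg}g\le\frac{\pi^2}{3r}.$$

*Proof:* Give the monomial $g^n\eta$ the grade $|\eta|_0-rn$. The claim is that every monomial of $S_l(\xi)$ has grade at least $|\xi|_0$. This follows from (2) by induction on word length. Indeed, if it holds up to a given length, then the monomials of $g(Wd)_l$ up to that length have grade at least $-1$, and the factor $x_0$ in front of the shuffle adds one.

Consequently, only the words $\xi=x_1^n$ contribute to the grade zero part of $b_{li}=\sum_\xi\langle c_l,x_0^{r-1}\xi\rangle S_l(\xi)$. The grade zero parts obey the recursion for the nodes $c_l^0$. So $\langle b_{ji},\eta\rangle$ is a polynomial in $g$ of degree at most $|\eta|_0/r$, and its term of exactly that degree is $\langle b^0_{ji},\eta\rangle$. This proves (11).

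Now allow complex gains $z$, and put

$$h_n(z)=\frac1n\ln\max_{i,j,\,|\eta|=n}\frac{|\langle b_{ji},\eta\rangle|}{n!}.$$

Each $h_n$ is subharmonic or identically $-\infty$. By comparison and Theorem 2, these functions are uniformly bounded above on $|z|\le1$. The degree bound and the maximum principle then give $h_n(z)\le C+r^{-1}\ln^+|z|$. The function $h=\limsup h_n$ equals $\ln\Gamma(g)$ at $z=g>0$.

By Jensen's formula, the mean of the log modulus of a polynomial on $|z|=g$ is at least the log modulus of its leading term. Fatou's lemma, for functions bounded above, therefore gives

$$\frac1{2\pi}\int_0^{2\pi}h(ge^{\mathrm i\vartheta})\,d\vartheta\ge\ln\Gamma_0(g).$$

If $h\equiv-\infty$, there is nothing left to prove. Otherwise apply Theorem 1 with $\beta=1/r$. The mean of $\ln|z-\zeta|$ on $|z|=g$ is $\ln\max(g,|\zeta|)$. Hence, for almost every $g$,

$$\ln\Gamma_0(g)-\ln\Gamma(g)\le\Delta(g):=\int\ln\frac{\max(g,|\zeta|)}{\big|g-|\zeta|\big|}\,d\sigma(\zeta).$$

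The integrand is nonnegative and vanishes for $\zeta=0$. For $\zeta\ne0$, its integral against $dg/g$ is $-2\int_0^1\ln(1-x)\,dx/x=\pi^2/3$. Tonelli's theorem finishes the proof. ∎

The next lemma supplies the obstruction to convergence.

**Lemma 5.** *Suppose $W$ is invertible and no $f_l$ is linear. Let $|\omega|=1$, and let $\psi:(\mathbb C,0)\to(\mathbb C^m,0)$ be a nonconstant holomorphic germ satisfying*

$$\Big(\omega w\frac d{dw}\Big)^r\psi=Wf(\psi). \tag{12}$$

*Then there do not exist $k>0$ and $R_n\to\infty$ such that all the germs $Q_l(w,V)=f_l(\psi_l(w)+V)$ extend holomorphically to all the bidiscs $|w|<R_n$, $|V|<R_n^{-k}$.*

*Proof:* Assume that they exist. Setting $V=0$ shows that $f(\psi)$ is entire, and by (12) so is $\psi$.

*Step 1: if $\psi_l\not\equiv0$, then $f_l$ is entire.* Let $\mathcal R$ be the unbranched Riemann surface of $f_l$, that is, its connected component in the sheaf of holomorphic germs on $\mathbb C$. Let $\tilde\psi(w)$ be the germ at $\psi_l(w)$ of

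$$U\mapsto Q_l(w,U-\psi_l(w)).$$

The identity $\partial_wQ_l=\psi_l'\partial_VQ_l$ holds throughout the bidiscs, so this function of $U$ is locally independent of $w$. Hence $\tilde\psi:\mathbb C\to\mathcal R$ is a nonconstant holomorphic map.

The surface $\mathcal R$ is noncompact. By the uniformization theorem and Liouville's theorem, its universal cover is $\mathbb C$. Lift $\tilde\psi$ to a nonconstant entire function $\chi$, normalized by $\chi(0)=0$. Let $\Pi$ be the covering map followed by the projection $\mathcal R\to\mathbb C$. Then $\psi_l=\Pi\circ\chi$, the derivative $\Pi'$ has no zeros, and the germ $f_l\circ\Pi$ is entire.

For $|w|<R_n$, the germ $\tilde\psi(w)$ converges on a disc of radius $R_n^{-k}$. On that disc $\Pi$ has a univalent inverse branch sending $\psi_l(w)$ to $\chi(w)$. By Koebe's quarter theorem, the image of this branch contains the disc about $\chi(w)$ of radius $R_n^{-k}/(4|\Pi'(\chi(w))|)$. For large $n$ the image cannot contain the unit disc, because $\Pi$ maps the unit disc to a set of diameter greater than $2R_n^{-k}$. Therefore

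$$\frac1{|\Pi'(\chi(w))|}\le4R_n^k\big(1+|\chi(w)|\big),\qquad|w|<R_n.$$

Since $\chi$ is nonconstant, its maximum modulus on $|w|=R_n/2$ is at least a constant times $R_n$. By Lemma 1, $\chi(\{|w|<R_n\})$ contains a circle about $0$ of radius $\varrho_n\ge R_n/C$. On these circles $1/\Pi'=O(\varrho_n^{k+1})$. So $1/\Pi'$ is a polynomial without zeros, hence a constant. Thus $\Pi$ is linear and $f_l$ is entire.

*Step 2: contradiction.* Let $H(s)=\max_l\max_{|w|=e^s}|\psi_l(w)|$, which increases to infinity. For large $s$, put $\delta=H(s)^{-1/(2r+4\alpha)}$, and choose $l$ attaining $H(s)$. By Lemma 1, the image of $|w|<e^{s+\delta}$ under $\psi_l$ contains a circle about $0$ of radius at least $(\delta/2)^\alpha H(s)\ge1$.

By Step 1, $f_l$ is entire. It has a nonzero Taylor coefficient of order at least two, so Cauchy's inequality gives

$$\max_{|w|=e^{s+\delta}}|f_l(\psi_l(w))|\ge C^{-1}\delta^{2\alpha}H(s)^2.$$

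On the other hand, multiply (12) by $W^{-1}$ and apply Cauchy's inequality in the variable $\ln w$. This bounds the same maximum by $C\delta^{-r}H(s+2\delta)$. Here $C$ is independent of $s$. Thus, for all large $s$,

$$H(s+2\delta)\ge C^{-2}H(s)^{3/2}\ge2H(s).$$

Under iteration $H$ at least doubles at each step, so the increments $2\delta$ are summable. Then $H$ is unbounded on a bounded interval, which is impossible because $\psi$ is entire. ∎

**Lemma 6.** *For a nondegenerate network, $\Gamma_0(g)\ge(1-o(1))\lambda/\ln\lambda$ as $g\to\infty$.*

*Proof:* The idea is to steer the network with small impulses onto an invariant curve, and then to follow that curve in complex time.

A principal node satisfies $y_l=I^{r-1}f_l(Iu_l)$. Hence, at $g=1$, the series $b_{ii}^0$ is realized on $(\mathbb C^m)^r$ by

$$\dot z=G(z)+B_iv_i,\qquad G(z)=(z_2,\dots,z_r,Wf(z_1)),\qquad B_i=(e_i,0,\dots,0),$$

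with $z(0)=0$ and output $f_i((z_1)_i)$. The matrix $J=G'(0)$ satisfies $J^r=\operatorname{diag}(A,\dots,A)$, so its spectral radius is one.

Choose an eigenvalue $\omega$ of $J$ with $|\omega|=1$ and an eigenvector $\phi_1$. The equation $\omega w\phi'=G(\phi)$ for $\phi=\sum_{k\ge1}\phi_kw^k$ reads

$$(k\omega-J)\phi_k=[w^k]\big(G(\phi)-J\phi\big),\qquad k\ge2.$$

The right side involves only earlier coefficients, and the matrices $(k\omega-J)^{-1}$ are uniformly bounded. The classical majorant method therefore gives a convergent solution. Its first block $\psi$ is nonconstant and satisfies (12). For fixed complex $s$ and small $w$, the time $s$ flow of $G$ sends $\phi(w)$ to $\phi(e^{\omega s}w)$.

For $k\geq 0$ and $1\le j\le r$, the vector $J^{kr+j}B_i$ has $A^{k+1}e_i$ in block $r+1-j$ and zeros elsewhere. Since $A$ is invertible and $(A,e_i)$ is controllable, $(J,B_i)$ is controllable. Put $n=rm$. For a sufficiently small fixed $\tau>0$, the vectors $e^{k\tau J}B_i$, $k=1,\dots,n$, then form a basis for every $i$.

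Start at $z=0$. For $k=1,\dots,n$ in turn, add $V_kB_i$ to the state and follow the flow of $G$ for time $s_k$. Finally add $VB_i$, and call the resulting output $Y_i$. Since $G(0)=0$, the function $Y_i$ is holomorphic near every point with $V=V_1=\dots=V_n=0$. When all $s_k=\tau$, the inverse function theorem gives holomorphic germs $V_k(w)=O(w)$ for which the state before the last jump is $\phi(w)$.

Suppose the lemma fails. Then for some $\varepsilon>0$ and a sequence of gains tending to infinity,

$$\Gamma_0(g)<\frac{\lambda}{(1+2\varepsilon)\ln\lambda}.$$

For each of these gains, (11) gives

$$\Big|\langle b_{ii}^0,\eta\rangle\big|_{g=1}\Big|\le C_\lambda\,\lambda^{|\eta|_1}\big((1+2\varepsilon)\ln\lambda\big)^{-|\eta|}|\eta|!.$$

The partial derivatives of $Y_i$ at the origin are iterated Lie derivatives of the output map. They are therefore coefficients $\langle b_{ii}^0,\eta\rangle|_{g=1}$, where $\eta$ has one $x_0$ for each derivative in a time and one $x_1$ for each derivative in a jump [4]. By the multinomial theorem, the Taylor series of $Y_i$ converges on

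$$\sum_k|s_k|+\lambda\Big(|V|+\sum_k|V_k|\Big)<(1+2\varepsilon)\ln\lambda. \tag{13}$$

By the identity theorem, its sum agrees with $Y_i$ near the points of (13) at which all jumps vanish.

Substitute $V_k=V_k(w)$, $s_1=\dots=s_{n-1}=\tau$ and $s_n=\tau+\bar\omega(1+\varepsilon)\ln\lambda$. If $|w|,|V|<1/\lambda$, the left side of (13) is at most $(1+\varepsilon)\ln\lambda+O(1)$. For large $\lambda$ the result is thus holomorphic on this bidisc. Near the origin it equals

$$f_i\big(\psi_i(\lambda^{1+\varepsilon}w)+V\big).$$

Hence every $Q_i$ extends to $|w|<\lambda^\varepsilon$, $|V|<1/\lambda$. This contradicts Lemma 5 with $k=1/\varepsilon$. ∎

The main result of the section now follows.

**Theorem 6.** *Consider a nondegenerate network of locally convergent nodes, all at rest and of relative degree $r$. There is a set $E\subset[1,\infty)$ with $\int_Edg/g<\infty$ such that*

$$\max_{i,j}\Gamma(d_{ji})\sim\frac{r\,(g\rho)^{1/r}}{\ln g}\qquad(g\to\infty,\ g\notin E).$$

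*If every node equals its principal part, then $E$ can be taken empty.*

*Proof:* With $\Delta$ as in Lemma 4, choose $1\le g_n\uparrow\infty$ such that $\int_{g_n}^\infty\Delta\,dg/g\le4^{-n}$. Let

$$E=\bigcup_{n\ge1}\{g\ge g_n:\Delta(g)>2^{-n}\},$$

enlarged by the null set in Lemma 4. Then $\int_Edg/g\le1$, and $\Delta(g)\to0$ outside $E$. Lemmas 4 and 6 give the lower bound, and Theorem 5 gives the upper bound. If every node equals its principal part, then $\Gamma=\Gamma_0$ and no gains need to be removed. ∎

As with the relative degree property in [6], the conditions on the weights hold generically for suitable graphs.

**Corollary 1.** *Let the nodes be at rest, of relative degree $r$, and such that no $f_l$ is linear. Suppose the graph is strongly connected and its nodes can be covered by disjoint loops. If the edge weights have a joint probability density, then the conclusion of Theorem 6 holds with probability one.*

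*Proof:* The covering loops make $\det W$ a nonzero polynomial in the weights. By Lin's theorem [11], a structured pair is generically controllable when every node is reachable from the input and the state matrix has full generic rank. Nondegeneracy therefore fails only on a proper algebraic set of weights. ∎

**Example 3.** The bilinear node $\dot y=(1+y)u$, $y(0)=0$, has the globally convergent series $c=\sum_{n\ge1}x_1^n$, which equals its principal part. The stabilizing feedback $u=v-gy$ and the destabilizing feedback $u=v+gy$ both give $\Gamma(g)\sim g/\ln g$. So does the polynomial node $x_1+\epsilon x_1^2$ for any $\epsilon\ne0$. By Theorem 5, no locally convergent node at rest with $\langle c,x_1\rangle=1$ is asymptotically worse.

**Example 4.** Neither the condition on $f_l$ nor the invertibility of $W$ can be dropped from Theorem 6.

The node $\dot y=y^2+u$, $y(0)=0$, is nonlinear but has $f(U)=U$. Under $u=v+gy$ all coefficients are nonnegative. By Pringsheim's theorem, the radius of convergence of the response to $v=a>0$ is its escape time,

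$$T(a)=\int_0^\infty\frac{dy}{a+gy+y^2}\sim\frac{2\ln g}g.$$

The argument of Lemma 2(i) gives $\Gamma(g)\sim g/(2\ln g)$, which is half the value in Theorem 6.

Next take $c_1=c_2=x_1+2x_1^2$ and $W=\left[\begin{smallmatrix}1&-1\\-1&1\end{smallmatrix}\right]$. Only invertibility fails. For input node 1, the variables $\Sigma=U_1+U_2$ and $D=U_1-U_2$ satisfy

$$\dot\Sigma=v,\qquad\dot D=v+2g(1+\Sigma)D,$$

and the outputs are quadratic in $\Sigma,D$. In a Lie derivative of order $n$, the degree in $D$ never exceeds two. Each nonzero term uses $\partial_\Sigma$ at most $n/2+1$ times. The coefficients are therefore $O(C^nn^{n/2})$. By symmetry the same holds for input node 2, so $\Gamma(g)=0$ for every $g$.

## V. Conclusions

The extent to which relative degree improves the convergence bound for additive networks was determined. For $m$ nodes of a given type and weights bounded by one, the optimal growth constant was found asymptotically. For prescribed nonnegative weights it was found within an absolute factor. For each nondegenerate network of nodes at rest with common relative degree $r$, the growth constant was shown to be asymptotic to $r(g\rho)^{1/r}/\ln g$ outside a set of gains of finite logarithmic measure. Whether this exceptional set can always be taken bounded was not decided.

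## References

[1] M. Akian, R. Bapat, and S. Gaubert, Asymptotics of the Perron eigenvalue and eigenvector using max-algebra, *C. R. Acad. Sci. Paris Sér. I Math.*, 327 (1998) 927–932.

[2] H. Bohr, Über einen Satz von Edmund Landau, *Scripta Univ. Bibl. Hierosolymitanarum*, 1 (1923).

[3] S. Boyd, L. O. Chua, and C. A. Desoer, Analytical foundations of Volterra series, *IMA J. Math. Control Inform.*, 1 (1984) 243–282.

[4] M. Fliess, Fonctionnelles causales non linéaires et indéterminées non commutatives, *Bull. Soc. Math. France*, 109 (1981) 3–40.

[5] W. S. Gray, L. A. Duffaut Espinosa, and K. Ebrahimi-Fard, Faà di Bruno Hopf algebra of the output feedback group for multivariable Fliess operators, *Systems Control Lett.*, 74 (2014) 64–73.

[6] W. S. Gray, L. A. Duffaut Espinosa, and K. Ebrahimi-Fard, Additive networks of Chen-Fliess series: Local convergence and relative degree, arXiv:2104.08950, 2021.

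[7] W. S. Gray, L. A. Duffaut Espinosa, and M. Thitsa, Left inversion of analytic nonlinear SISO systems via formal power series methods, *Automatica*, 50 (2014) 2381–2388.

[8] W. S. Gray and K. Ebrahimi-Fard, Generating series for networks of Chen-Fliess series, *Systems Control Lett.*, 147 (2021) article 104827.

[9] W. K. Hayman and P. B. Kennedy, *Subharmonic Functions, Vol. I*, Academic Press, London, 1976.

[10] T. Hélie and B. Laroche, Computation of convergence bounds for Volterra series of linear-analytic single-input systems, *IEEE Trans. Automat. Control*, 56 (2011) 2062–2072.

[11] C.-T. Lin, Structural controllability, *IEEE Trans. Automat. Control*, 19 (1974) 201–208.

[12] G. Pólya, On an integral function of an integral function, *J. London Math. Soc.*, 1 (1926) 12–15.

[13] T. Ransford, *Potential Theory in the Complex Plane*, Cambridge University Press, Cambridge, 1995.

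[14] F. Rellich, Über die ganzen Lösungen einer gewöhnlichen Differentialgleichung erster Ordnung, *Math. Ann.*, 117 (1940) 587–589.

[15] M. Thitsa and W. S. Gray, On the radius of convergence of interconnected analytic nonlinear input-output systems, *SIAM J. Control Optim.*, 50 (2012) 2786–2813.

[16] G. S. Venkatesh and W. S. Gray, Formal power series approach to nonlinear systems with additive static feedback, arXiv:2110.10034, 2021.
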